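# How Fast Do the Workers of AD³ Fall Idle?

Claude

*Autonomous unpublished manuscript*

## Abstract

AD³ solves the linear programming relaxation of MAP inference by the alternating directions method of multipliers (ADMM). Its practical speed owes much to caching: most subproblems soon stop changing and need not be solved again. We quantify this effect for random Ising models in which the influence of a boundary decays exponentially. These include the planar ferromagnet in a Gaussian field of any strength. Uniformly in the number $N$ of variables, the expected fraction of unsettled variables after $t$ rounds is $\tilde O(1/t)$, and the expected duality gap per variable is $\tilde O(1/t^2)$. With an inverse-polynomial rounding tolerance, cached AD³ stops at the exact solution of the relaxation after $\tilde O(N)$ subproblems in total, with high probability. For the ferromagnet, all three bounds are tight up to logarithms and the run lasts $\tilde\Theta(N)$ rounds, so caching turns quadratic work into near-linear work. The results follow from a deterministic bound: each variable converges geometrically, at a rate set by its own neighborhood.

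## 1 Introduction

Dual decomposition splits MAP inference in a graphical model into small subproblems and adjusts Lagrange multipliers until their solutions agree (Komodakis et al., 2007). The AD³ algorithm of Martins et al. (2012) adds a quadratic penalty to each subproblem. As an instance of ADMM, it converges at rate $O(1/t)$ (He and Yuan, 2012; Wang and Banerjee, 2012).

Martins et al. also observe that many subproblems soon become *idle*, meaning that their inputs stop changing, and they report large savings from skipping them. Existing analyses do not account for these savings. They track one norm over the whole graph, so they cannot tell whether the remaining error sits at a few variables or is spread over all of them. The second possibility is real: ADMM behaves like a damped wave equation, and a slowly converging region disturbs its surroundings.

In this paper, we ask how many subproblems AD³ actually solves. We answer the question for random Ising models on periodic grids, under a correlation decay condition that holds for planar Gaussian ferromagnets and for weak couplings of either sign in any dimension. The penalty parameter is an arbitrary constant, and the algorithm knows nothing about the correlation length.

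Our contributions are the following.

- We prove that each variable converges geometrically, at a rate proportional to the smallest *margin* near it (Proposition 4). The bound does not involve the size of the graph.
- We deduce that the expected fraction of unsettled variables is $\tilde O(1/t)$. The expected duality gap per variable, for averages over the second half of the run, is $\tilde O(1/t^2)$ (Proposition 6).
- We show that cached AD³, with a small rounding tolerance, finds the exact LP-MAP solution with $\tilde O(N)$ subproblems (Proposition 7).
- We give lower bounds that match up to logarithms, and show that nearly $N^2$ subproblems are needed without caching (Proposition 8).

Section 2 fixes notation, and Section 3 defines the decay condition. Section 4 states the deterministic result, which Section 5 applies to random models. Section 6 discusses related work and Section 7 concludes. The longer proofs are in the appendices.

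## 2 Background

### 2.1 Ising Models and LP-MAP Inference

Consider a connected graph with a set $\mathcal V$ of $N\ge2$ variables, whose edges $\alpha=\{i,j\}$ are the factors. Let $\mathcal N(i)$ be the set of factors containing $i$, and let $d_i=|\mathcal N(i)|$. We assume that balls in the graph distance satisfy $|B(i,r)|\le(2r+1)^D$, as they do in a $D$-dimensional grid. We write $|\cdot|$ for the Euclidean norm.

The variables take values $y_i=\pm1$, with log-potentials $h_iy_i$ and $J_\alpha y_iy_j$. Let $A$ be a signed incidence matrix: row $\alpha=\{i,j\}$ has two nonzero entries $A_{\alpha i},A_{\alpha j}\in\{\pm1\}$, of opposite signs exactly when $J_\alpha\ge0$. Given means $x_i$ and $x_j$, the largest possible expectation of $J_\alpha y_iy_j$ is $|J_\alpha|(1-|(Ax)_\alpha|)$. The relaxation over the local polytope is therefore

$$
\textbf{LP-MAP:}\qquad \min_{x\in[-1,1]^{\mathcal V}}\ H(x):=\sum_\alpha |J_\alpha|\,|(Ax)_\alpha|-\sum_i h_ix_i .
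$$

We denote a minimizer by $x^*$. For $a,b\in[-1,1]$, the thresholds $[a]_\tau:=\operatorname{sign}(a)\,\mathbb 1\{|a|>\tau\}$ satisfy

$$
a=\int_0^1[a]_\tau\,d\tau,\qquad |a\pm b|=\int_0^1\big|[a]_\tau\pm[b]_\tau\big|\,d\tau. \tag{1}
$$

Hence some minimizer lies in $\{-1,0,1\}^{\mathcal V}$. If all $J_\alpha\ge0$, it is classical that some minimizer lies in $\{\pm1\}^{\mathcal V}$, so a unique minimizer is the exact MAP configuration.

A *flow* is a vector $\phi$ with $|\phi_\alpha|\le|J_\alpha|$ for every $\alpha$. Put $m=m(\phi):=h-A^\top\phi$, and define the non-negative *gap terms*

$$
\Gamma_i(x,\phi):=|m_i|-m_ix_i,\qquad \Gamma_\alpha(x,\phi):=|J_\alpha||(Ax)_\alpha|-\phi_\alpha(Ax)_\alpha .
$$

They add up to $H(x)+\|m\|_1$. By LP duality, a flow minimizes $\|m\|_1$ if and only if all its gap terms vanish at $x^*$. We call such a flow *optimal*.

### 2.2 AD³ with Caching

For $\alpha=\{i,j\}$, let

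$$
f_\alpha(u):=|J_\alpha|\,|A_{\alpha i}u_i+A_{\alpha j}u_j|-\frac{h_i}{d_i}u_i-\frac{h_j}{d_j}u_j
$$

on $[-1,1]^2$, and $+\infty$ elsewhere. A vector $q$ indexed by the pairs $(i,\alpha)$ with $i\in\alpha$ has blocks $q_\alpha\in\mathbb R^2$ and $q_i\in\mathbb R^{d_i}$. The multipliers lie in $\Lambda:=\{\lambda:\mathbf 1^\top\lambda_i=0\ \forall i\}$. Each $\lambda\in\Lambda$ gives the lower bound

$$
\mathcal D(\lambda):=\sum_\alpha\min_u\big(f_\alpha(u)-\lambda_\alpha^\top u\big)\le H(x^*).
$$

Running AD³ with penalty $\eta$ is equivalent to multiplying the potentials by $2/\eta$ and using penalty $2$, so we take $\eta=2$. In our coordinates the algorithm is as follows.

> **Algorithm 1 (AD³ with tolerance $\delta\in[0,1/4]$).** Start from $p^0=0$ and $\lambda^0=0$, and write $z_i^t:=p_i^t\mathbf 1+\lambda_i^t$. Round $t+1$ has three steps.
>
> 1. For each factor, compute $\hat q_\alpha^{\,t+1}:=\arg\min_u f_\alpha(u)+\frac12|u-z_\alpha^t|^2$.
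> 2. If a point of $\{-1,0,1\}^2$ is within $\ell_\infty$-distance $\delta$ of $\hat q_\alpha^{\,t+1}$, let $q_\alpha^{t+1}$ be that point. Otherwise let $q_\alpha^{t+1}:=\hat q_\alpha^{\,t+1}$.
> 3. For each variable, set $p_i^{t+1}:=\mathbf 1^\top q_i^{t+1}/d_i$ and $\lambda_i^{t+1}:=\lambda_i^t-(q_i^{t+1}-p_i^{t+1}\mathbf 1)$.

With $\delta=0$, this is the algorithm of Martins et al. (2012), who solve step 1 in closed form. A positive $\delta$ plays the role of a numerical integrality tolerance.

In the *cached* implementation, factor $\alpha$ is solved in round $t+1$ only if $t=0$ or $z_\alpha^t\ne z_\alpha^{t-1}$. Only the variables of solved factors are updated, and the run stops when $z^t=z^{t-1}$. Caching does not alter the iterates. The number of arithmetic operations is proportional to the number of subproblems solved.

### 2.3 Basic Properties

Suppose that $|h_i|,|J_\alpha|\le M$. Throughout, $C$ and $c$ are positive constants that may change from line to line. In deterministic statements they depend only on $D$ and $M$.

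We have $g_\alpha\in\partial f_\alpha(q_\alpha)$ if and only if, for both $i\in\alpha$,

$$
g_{i\alpha}=-h_i/d_i+A_{\alpha i}\phi_\alpha+\nu_{i\alpha},\quad\text{where } |\phi_\alpha|\le|J_\alpha|,\quad \Gamma_\alpha(q_\alpha,\phi)=0,\quad \nu_{i\alpha}q_{i\alpha}=|\nu_{i\alpha}|. \tag{2}
$$

Thus $\hat q^{\,t+1}_{i\alpha}$ is obtained by clipping $z^t_{i\alpha}+h_i/d_i-A_{\alpha i}\phi_\alpha$ to $[-1,1]$. If $\lambda^t_{i\alpha}\ge2M+2$, then $q^{t+1}_{i\alpha}=1$ and $\lambda_{i\alpha}$ does not increase. The symmetric statement also holds, and each step has size at most $2$. Hence $|\lambda_{i\alpha}^t|\le2M+4$ for all $t$.

Let $g:=z^t-q^{t+1}$, and let $P$ be the projection of $\mathbb R^{d_i}$ onto the constant vectors. Then $z_i^{t+1}=Pq_i^{t+1}+(I-P)g_i$ and $z_i^t-z_i^{t+1}=Pg_i+(I-P)q_i^{t+1}$. The *residual* at $i$ is therefore

$$
r_i:=|z_i^{t+1}-z_i^t|=|q_i^{t+1}-p_i^t\mathbf 1| .
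$$

For any $z'_i=x_i\mathbf 1+\lambda'_i$ with $\lambda'\in\Lambda$, expanding the square gives the usual ADMM identity, one variable at a time:

$$
|z_i^{t+1}-z'_i|^2=|z_i^t-z'_i|^2-r_i^2-2(g_i-\lambda'_i)^\top(q_i^{t+1}-x_i\mathbf 1). \tag{3}
$$

## 3 Screening and Margins

For $U\subseteq\mathcal V$, let $\Gamma_U(x,\phi)$ be the sum of the gap terms of the variables and factors contained in $U$. Up to a constant, $\Gamma_U(\cdot,\phi)$ is the LP-MAP objective on $U$, where each factor $\alpha$ leaving $U$ at $i$ adds $-A_{\alpha i}\phi_\alpha$ to $h_i$. The flow thus acts as a boundary condition.

**Definition 1 (Screening and margin).** Variable $i$ is *screened* at radius $\ell$ if all minimizers of $\Gamma_{B(i,\ell)}(\cdot,\phi)$, for all flows $\phi$, have the same $i$th coordinate. Its *margin* $\gamma_i$ is the largest $\gamma\in[0,1]$ such that $i$ remains screened, with the same value, whenever $h_i$ changes by less than $\gamma$. An unscreened variable has margin $0$.

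Taking $\phi$ optimal shows that the common value is $x_i^*$. For $|s|<\gamma_i$, the function $\Gamma_{B(i,\ell)}(x,\phi)-sx_i$ is minimized at a point with $x_i=x_i^*$, so it is at least $-sx_i^*$. Consequently

$$
\gamma_i\,|x_i-x_i^*|\le\Gamma_U(x,\phi)\qquad\text{for all } x,\ \phi\text{ and } U\supseteq B(i,\ell). \tag{4}
$$

A *random Ising model* is defined on each periodic grid $(\mathbb Z/L\mathbb Z)^D$ with $L\ge3$. The fields $h_i$ are i.i.d. with a bounded density. The couplings are i.i.d., independent of the fields, and bounded in absolute value by $\bar J$. Since the fields have a density, $x^*$ is almost surely unique. In probabilistic statements, constants may depend on $D$ and on these distributions, and hence on $\eta$, but never on $L$.

The model has *exponential screening* if

$$
\mathbb P(i\text{ is not screened at radius }\ell)\le Ce^{-c\ell}\qquad\text{for all } L\text{ and }\ell. \tag{5}
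$$

**Proposition 2 (Examples).** *Exponential screening holds in each of the following cases.*

1. *$D=2$, the couplings equal a constant $J>0$, and the fields are centered Gaussians of any positive variance.*
2. *$D$ and the signs of the couplings are arbitrary, and $\mathbb P(|h_i|\le2D\bar J)<1/(2D-1)$.*

*Proof.* See Appendix B.1. The first case rests on a theorem of Ding and Xia (2021). ∎

## 4 Local Convergence of AD³

A large random model contains very small margins, so a useful bound must confine their effect to their surroundings. This is possible when they do not percolate.

**Definition 3 (Regularity).** Let $K\ge2$ be an integer, and compute margins at some radius $\ell\le K$. A factor is *weak* if one of its variables has margin less than $1/K$. The instance is *$K$-regular* if all margins are positive and any two variables joined by a path of weak factors are at distance less than $K$.

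**Proposition 4 (Local convergence).** *There is $C=C(D,M)$ with the following property. Consider a $K$-regular instance and a variable $o$. Let $0<\epsilon\le1/4$ and $0\le\delta\le\min\{\epsilon,\,K^{-C}\min_i\gamma_i\}$, and put*

$$
\rho:=K^C\log(1/\epsilon),\qquad \bar\gamma_o:=\min_{i\in B(o,\rho)}\gamma_i .
$$

*Then $|q_o^t-x_o^*\mathbf 1|>\epsilon$ in at most $\rho/\bar\gamma_o$ rounds $t$. If $\delta=0$, all these rounds satisfy $t\le\rho/\bar\gamma_o$.*

*Proof.* See Appendix A. ∎

The proof sums (3) with weights that decay exponentially away from $o$. This leaves an error term wherever the weights vary, which represents energy flowing in from outside. We keep the weights constant across weak factors, and show that elsewhere the inflow is smaller than the energy dissipated. The main step is an error bound for the multipliers that holds at each variable separately and does not depend on the size of the margins.

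It matters that the bound is linear in $1/\bar\gamma_o$. The standard argument from an error bound would give $1/\bar\gamma_o^2$, whose sum over the variables of a random model is of order $N^2$.

## 5 Random Ising Models

Throughout this section, $M:=2D(\bar J+1)$. Call $i$ *pinned* if $|h_i|\ge M$. By the clipping formula and induction, a pinned variable has $q^t_{i\alpha}=\operatorname{sign}h_i$ and $\lambda_i^t=0$ for all $t\ge1$. It takes the same value in the minimizers defining $\mathcal D$ when $\lambda_i=0$, and in every local problem, even if $h_i$ changes by $1$. Clipping all fields to $[-M,M]$ therefore preserves $x^*$, the margins, the iterates and their duality gaps. We may thus apply the preceding sections to unbounded fields.

**Proposition 5 (Random instances are regular).** *Assume (5), and let $n\ge N$. There are $\ell\le K\le C(\log n)^{D+1}$ such that the margins at radius $\ell$ satisfy*

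$$
\mathbb P(\gamma_i<s)\le Cs+n^{-4}\qquad(s>0), \tag{6}
$$

*and the instance is $K$-regular with probability at least $1-2n^{-2}$.*

*Proof.* See Appendix B.2. ∎

### 5.1 Convergence Rate

Let $\bar p$ and $\bar\lambda$ be the averages of $p^s$ and $\lambda^s$ over $t<s\le2t$.

**Proposition 6 (Convergence rate).** *Assume (5), and let $\delta=0$. For all $L$, all $t\ge3$ and every variable $i$,*

$$
\mathbb P\Big(\max_{t\le s\le2t}|q_i^s-x_i^*\mathbf 1|>t^{-2}\Big)\le\frac{C(\log t)^C}{t}. \tag{7}
$$

*In particular, $\mathbb E|p_i^t-x_i^*|\le C(\log t)^C/t$. Moreover,*

$$
\frac1N\,\mathbb E\big[H(\bar p)-\mathcal D(\bar\lambda)\big]\le\frac{C(\log t)^C}{t^2}. \tag{8}
$$

*Proof.* Suppose first that $L\le10t$. Apply Proposition 5 with $n=(10t)^D$ and Proposition 4 with $\epsilon=t^{-2}$, so that $\rho\le C(\log t)^C$. The event in (7) requires either that the instance is not regular or that $\bar\gamma_i\le\rho/t$. By (6), its probability is at most $2n^{-2}+(2\rho+1)^D(C\rho/t+n^{-4})$, which gives (7).

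If $L>10t$, couple the model with one of side $10t$ that has the same potentials on the box of radius $4t$ around $i$. Information travels one edge per round, so the iterates at $i$ agree up to round $2t$. The two values of $x_i^*$ agree whenever $i$ is screened at radius $t$. By (5), the bound (7) holds for all $L$.

For (8), let $f(q):=\sum_\alpha f_\alpha(q_\alpha)$ and let $f^*$ be its conjugate, so that $\mathcal D=-f^*$. Since $g^s:=z^{s-1}-q^s\in\partial f(q^s)$, identity (3) with $z'=0$ gives

$$
f(q^s)+f^*(g^s)=(g^s)^\top q^s\le\tfrac12\big(|z^{s-1}|^2-|z^s|^2\big).
$$

Average over $t<s\le2t$. By convexity and the boundedness of the iterates, $f(\bar q)+f^*(\bar g)\le C\|z^{2t}-z^t\|_1/t$. The updates also give

$$
\bar q_i-\bar p_i\mathbf 1=(\lambda_i^t-\lambda_i^{2t})/t,\qquad \bar g_i-\bar\lambda_i=(p_i^t-p_i^{2t})\mathbf 1/t .
$$

Both $f$ (on its domain) and $f^*$ are $C$-Lipschitz in the $\ell_1$ norm. Hence

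$$
H(\bar p)-\mathcal D(\bar\lambda)\le C\|z^{2t}-z^t\|_1/t .
$$

Finally, $|z_i^{2t}-z_i^t|$ is always at most $C$, and it is at most $C/t$ outside the event in (7). Taking expectations proves (8). ∎

Thus $\tilde O(\epsilon^{-1/2})$ rounds suffice for an expected error of $\epsilon$ per variable, in both the primal and the dual objective. The general guarantee is $O(\epsilon^{-1})$.

### 5.2 Runtime with Caching

**Proposition 7 (Total work).** *Assume (5), and let $0<\delta\le N^{-2}$. With probability at least $1-C/\log N$, cached AD³ stops after solving at most $CN(\log(1/\delta))^C$ subproblems. On this event, its final iterate satisfies $p=x^*$ exactly, and $H(p)-\mathcal D(\lambda)\le CN\delta$.*

*Proof.* We may assume that $N$ is large. Apply Proposition 5 with $n=N$. By (6), we have $\mathbb E\min\{1/\gamma_i,N^2\}\le C\log N$. A union bound and Markov's inequality show that, with probability at least $1-C/\log N$, the instance is $K$-regular and

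$$
\min_i\gamma_i\ge\frac1{N\log N},\qquad\sum_i\frac1{\gamma_i}\le N\log^2N .
$$

Proposition 4 then applies with $\epsilon=\delta$.

Since $x^*\in\{-1,0,1\}^{\mathcal V}$, step 2 ensures that $q_\alpha^t\ne x_\alpha^*$ implies $\|q_\alpha^t-x_\alpha^*\|_\infty>\delta$. The number of pairs $(\alpha,t)$ with $q_\alpha^t\ne x_\alpha^*$ is therefore at most

$$
C\sum_o\frac{\rho}{\bar\gamma_o}\le C\rho\,(2\rho+1)^D\sum_i\frac1{\gamma_i}\le CN(\log(1/\delta))^C .
$$

If $q_i^t=q_i^{t-1}=x_i^*\mathbf 1$, then $z_i^t=z_i^{t-1}$. So every subproblem solved after round 2 can be charged to such a pair, at the same or an adjacent factor and in one of the two preceding rounds. Each pair is charged at most $C$ times. This proves the bound on the work.

After the run stops, the iterates remain constant. There are only finitely many such pairs, so $q_\alpha=x^*_\alpha$ for all $\alpha$, and $p=x^*$. Then $(x_\alpha^*,\lambda_\alpha)$ is within $C\delta$ of $(\hat q_\alpha,z_\alpha-\hat q_\alpha)$, where Fenchel's inequality for $f_\alpha$ is tight. Summing over factors bounds the gap by $CN\delta$. ∎

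### 5.3 Lower Bounds

**Proposition 8 (Tightness).** *Let the couplings equal a constant $J>0$, and let the fields be Gaussian.*

1. *If $\delta=0$ and $t\ge3$, then $\mathbb E|p_i^t-x_i^*|\ge c/t$ and $\mathbb E[H(\bar p)-H(x^*)]\ge cN/t^2$.*
2. *If $0\le\delta\le N^{-2}$, then, with probability tending to one as $N\to\infty$, cached AD³ runs for at least $cN/\log N$ rounds and solves at least $cN\log N$ subproblems.*

*Proof.* Let $\mathcal A_i$ be the event that every neighbor $j$ of $i$ has $h_j\ge M$. It has constant probability and is independent of $u_i:=J+h_i/(2D)$, whose density is bounded below on $[-1,1]$.

On $\mathcal A_i$, the neighbors are pinned at $1$ and $x_i^*=\operatorname{sign}u_i$. All factors at $i$ return the same value for $i$, so $\lambda_i$ stays zero. If $|u_i|>\delta$, the clipping formula gives

$$
p_i^s=su_i\qquad\text{as long as } s|u_i|\le1/2 .
$$

For part 1, the event $\mathcal A_i\cap\{1/(8t)\le|u_i|\le1/(4t)\}$ has probability at least $c/t$. On it, $|p_i^t-x_i^*|\ge1/2$, and moving $\bar p_i$ to $x_i^*$ lowers $H$ by at least $D|u_i|\ge1/(8t)$. No two such variables are adjacent, so these improvements add up.

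For part 2, choose $cN$ variables at pairwise distance at least $3$. Their pairs $(\mathcal A_i,u_i)$ are independent. With probability tending to one, one of them satisfies $\mathcal A_i$ and $N^{-2}<|u_i|\le(\log N)/N$, which gives the bound on rounds.

Each chosen variable also causes at least

$$
\frac1{4|u_i|}\,\mathbb 1\{\mathcal A_i,\ N^{-1/2}\le|u_i|\le1/4\}
$$

subproblems to be solved. The sum of these quantities has mean at least $cN\log N$ and variance $O(N^{3/2})$. Chebyshev's inequality completes the proof. ∎

For the planar Gaussian ferromagnet with $\delta=N^{-2}$, AD³ therefore returns the exact MAP configuration after $\tilde\Theta(N)$ subproblems with caching, and after $\tilde\Theta(N^2)$ without it.

## 6 Related Work

Caching was used for subgradient dual decomposition by Koo et al. (2010) and for AD³ by Martins et al. (2012). In both cases the evidence for its benefit is empirical.

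ADMM is known to converge linearly on linear programs (Boley, 2013; Hong and Luo, 2017). Restarted primal-dual methods have explicit bounds in terms of sharpness (Applegate et al., 2023), for totally unimodular matrices (Hinder, 2024), and for dense random data (Xiong, 2025). These results count rounds through a global condition number. By Proposition 8, no analysis of AD³ that charges every factor in every round can give a bound below $cN^2/\log N$ on our ferromagnets. We know of no earlier bound on the work of cached ADMM, or of a size-independent rate faster than $1/t$ for ADMM on these relaxations.

The closest probabilistic analysis is that of Brunsch et al. (2013). They prove $1/t$ tail bounds, with size-dependent constants, for the number of rounds of belief propagation on perturbed matching and flow problems. Estimate (6) is a local version of the isolation argument used there and by Beier and Vöcking (2006).

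Correlation decay has been used to design local algorithms (Gamarnik et al., 2014) and to analyze Glauber dynamics in a random field (El Alaoui et al., 2023). Lang et al. (2019) relate the stability of blocks to partial recovery by LP-MAP. Decay of sensitivity under second-order conditions is studied by Rebeschini and Tatikonda (2019) and Shin et al. (2022). The relaxation considered here can also be solved in almost-linear time by specialized flow algorithms (Chen et al., 2022). Our results concern the behavior of a general-purpose inference method.

The proof borrows several classical devices: exponential weights (Combes and Thomas, 1973), augmenting paths for roof duality (Hammer et al., 1984; Boros and Hammer, 2002), the selection argument of Ekeland (1974), and the cutoff argument behind Caccioppoli's inequality.

## 7 Conclusions

Under exponential screening, the time that AD³ spends on a variable is controlled by the margins near that variable. This gives a $\tilde O(1/t^2)$ duality gap and near-linear total work, although the last variable may settle only after nearly $N$ rounds.

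Some decay assumption is needed for a size-independent bound on $\mathbb E|p_i^t-x_i^*|$. In three dimensions with weak Gaussian fields, the ground states of a large box with plus and minus boundary conditions differ at the center with probability bounded away from zero (Imbrie, 1985). The iterates at the center cannot distinguish these two instances until $t$ reaches the radius of the box.

The exponents of our logarithms are large, and we have not optimized them. Proposition 7 needs $\delta>0$: for $\delta=0$ we prove geometric convergence at each variable, but not exact idleness. We have also not established (5) for strong couplings of mixed sign, which occur in the experiments of Martins et al. Those models, and variables with more than two states, remain open.

## Appendix A. Proof of Proposition 4

We write $X\lesssim Y$ for $X\le K^CY$. All margins are positive, so $x^*$ is unique and lies in $\{-1,0,1\}^{\mathcal V}$. Let

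$$
\Lambda^*:=\{\lambda\in\Lambda:\lambda_\alpha\in\partial f_\alpha(x_\alpha^*)\ \ \forall\alpha\},
$$

which is closed and convex. If $\lambda^*\in\Lambda^*$ is decomposed as in (2), then the $\nu^*_{i\alpha}$ at $i$ have a common sign and add up to $m_i(\phi^*)$. Hence the entries of $\lambda^*$ are bounded by $C$.

For $0<\mu\le1$ and $b\ge0$, define

$$
(S_\mu b)_i:=\sum_je^{-\mu\operatorname{dist}(i,j)}b_j .
$$

Call a positive weight vector $w$ *$\kappa$-slow* if $|\log(w_i/w_j)|\le\kappa$ for adjacent $i,j$. The growth bound gives $S_\mu\mathbf 1\le C\mu^{-D}$. By Cauchy–Schwarz and an exchange of sums,

$$
(S_\mu b)_i^2\le C\mu^{-D}(S_\mu b^2)_i,\qquad \sum_iw_i(S_\mu b)_i\le C\mu^{-D}\sum_iw_ib_i\quad\text{if $w$ is $\tfrac\mu2$-slow.} \tag{9}
$$

We fix $\mu:=c_1K^{-D-1}$ and then $\kappa_1:=c_2\mu^D\le\mu/6$, where $c_1$ and $c_2$ are sufficiently small constants.

### A.1 Local Repair of Flows

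**Lemma 9 (Short improving moves).** *If a flow $\phi$ is not optimal, there are a variable $k$ and a vector $\psi$, supported on the factors inside $B(k,K+1)$, with the following properties. We have $\|\psi\|_\infty\le2$, and for all small $\tau>0$ the vector $\phi+\tau\psi$ is a flow with $\|m(\phi+\tau\psi)\|_1=\|m(\phi)\|_1-2\tau$.*

*Proof.* Some gap term of $(x^*,\phi)$ is positive. Let $k$ be its variable, or a variable of its factor, and let $U:=B(k,K+1)$. No $y$ satisfies $\Gamma_U(y,\phi)=0$, because (4) would force $y=x^*$ at $k$ and its neighbors.

Build a digraph on $U\times\{\pm1\}$. For each $\alpha=\{i,j\}\subseteq U$ and each sign $\omega$ with $\omega\phi_\alpha<|J_\alpha|$, include the arcs

$$
(i,\omega A_{\alpha i})\to(j,-\omega A_{\alpha j}),\qquad(j,\omega A_{\alpha j})\to(i,-\omega A_{\alpha i}).
$$

Give node $(i,\sigma)$ the excess $\sigma m_i$. Adding $\omega\tau$ to $\phi_\alpha$ moves $\tau$ units of excess along each of these arcs. Reversing all arcs and negating all signs preserves the digraph.

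Let $R$ be the set of nodes reachable from nodes of positive excess, and suppose that no node of $R$ has negative excess. Then $R$ cannot contain both $(i,\sigma)$ and $(i,-\sigma)$. Otherwise, the mirror image of a path to the second node would lead from the first to a node of negative excess.

Set $y_i:=\sigma$ if $(i,\sigma)\in R$, and $y_i:=0$ if neither node of $i$ is in $R$. Then $\Gamma_i(y,\phi)=0$ for all $i\in U$. If $\Gamma_\alpha(y,\phi)>0$, some sign $\omega$ has $\omega(Ay)_\alpha>0$ and $\omega\phi_\alpha<|J_\alpha|$. The first inequality puts the tail of one of the two arcs in $R$. Its head is then in $R$ too, which gives $(Ay)_\alpha=0$. This is impossible, so $\Gamma_U(y,\phi)=0$, contradicting the first paragraph.

There is therefore a simple path from a node of positive excess to a node of negative excess. Let $\psi_\alpha$ be the sum of the signs $\omega$ of its arcs that come from $\alpha$. The arcs of one factor lie in two disjoint 2-cycles, so the path uses at most two of them. The changes to $m$ cancel at the internal nodes, and each end of the path lowers $\|m\|_1$ by $\tau$. ∎

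Write $\hat\Gamma_i:=\Gamma_i+\frac12\sum_{\alpha\in\mathcal N(i)}\Gamma_\alpha$.

**Lemma 10 (Repair of flows).** *For every $x\in[-1,1]^{\mathcal V}$ and every flow $\phi$, there is an optimal flow $\phi^*$ such that $|\phi_\alpha-\phi^*_\alpha|\le4\,(S_\mu\hat\Gamma(x,\phi))_i$ whenever $i\in\alpha$.*

*Proof.* Let $V_i(\phi'):=(S_\mu\hat\Gamma(x,\phi'))_i\ge0$. Consider the flows $\phi'$ that satisfy

$$
|\phi'_\alpha-\phi_\alpha|+4V_i(\phi')\le4V_i(\phi)\qquad\text{whenever } i\in\alpha. \tag{10}
$$

They form a compact set containing $\phi$. Let $\phi^*$ minimize $\|m\|_1$ over this set. It suffices to show that $\phi^*$ is optimal.

If it is not, apply the move of Lemma 9. The terms $\hat\Gamma_j$ change only for $j\in B(k,K+1)$, each by at most $C\tau$, and their sum falls by $2\tau$. On this ball, $e^{-\mu\operatorname{dist}(i,j)}=e^{-\mu\operatorname{dist}(i,k)}(1+O(\mu K))$. So the change in each $V_i$ is at most

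$$
e^{-\mu\operatorname{dist}(i,k)}\big(-2\tau+C\mu K^{D+1}\tau\big)\le-\tau e^{-\mu\operatorname{dist}(i,k)} .
$$

If $\psi_\alpha\ne0$ and $i\in\alpha$, the exponential is at least $1/2$. Then $4V_i$ falls by at least $2\tau\ge\tau|\psi_\alpha|$. The move therefore preserves (10) and lowers $\|m\|_1$, a contradiction. ∎

### A.2 A Pointwise Error Bound for the Multipliers

**Lemma 11 (Repair of multipliers).** *Let $\lambda\in\Lambda$ and $x\in[-1,1]^{\mathcal V}$. Let $g_\alpha\in\partial f_\alpha(q_\alpha)$ for all $\alpha$, with $\|g\|_\infty\le C$, and put $b_i:=|\lambda_i-g_i|+|q_i-x_i\mathbf 1|$. Then some $\lambda^*\in\Lambda^*$ satisfies $|\lambda_i-\lambda_i^*|\le C(S_\mu b)_i$ for all $i$.*

*Proof.* Decompose $g$ as in (2), so that $\|\nu\|_\infty\le C$. Using $\mathbf 1^\top\lambda_i=0$ and $|\nu_{i\alpha}|=\nu_{i\alpha}q_{i\alpha}$, we get

$$
\mathbf 1^\top\nu_i=m_i+O(b_i),\qquad\|\nu_i\|_1=m_ix_i+O(b_i).
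$$

These give $\Gamma_i(x,\phi)\le Cb_i$. Since $\Gamma_\alpha(q_\alpha,\phi)=0$, we also have $\Gamma_\alpha(x,\phi)\le C(b_i+b_j)$.

Take $\phi^*$ from Lemma 10, and let $m^*:=m(\phi^*)$. With $\beta_i:=C(S_\mu b)_i$ for a large enough $C$,

$$
|\phi_\alpha-\phi_\alpha^*|\le\beta_i\ \ (\alpha\in\mathcal N(i)),\qquad|\mathbf 1^\top\nu_i-m_i^*|\le\beta_i,\qquad\|\nu_i\|_1\le|m_i^*|+\beta_i .
$$

Suppose that $m_i^*\ge0$; the other case is symmetric. The negative entries of $\nu_i$ have total size at most $\beta_i$, and the sum of its positive entries is within $\beta_i$ of $m_i^*$. Hence there is $\nu_i^*\ge0$ with sum $m_i^*$ and $\|\nu_i-\nu_i^*\|_1\le2\beta_i$.

Set $\lambda^*_{i\alpha}:=-h_i/d_i+A_{\alpha i}\phi_\alpha^*+\nu_{i\alpha}^*$. Then $\lambda^*\in\Lambda$. It satisfies (2) at $x^*$, because all gap terms of $(x^*,\phi^*)$ vanish. Finally, $|\lambda_i-\lambda_i^*|\le b_i+C\beta_i$. ∎

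The energy argument compares the iterate with the *nearest* point of $\Lambda^*$ in a weighted norm. The next lemma shows that this point is close at every variable.

**Lemma 12 (Locality of projections).** *Let $w$ be $\kappa_1$-slow, and let $\lambda^*$ minimize $\sum_iw_i|\lambda_i-\lambda_i^*|^2$ over $\Lambda^*$. Then, for every $\lambda^\circ\in\Lambda^*$ and every variable $k$,*

$$
|\lambda_k-\lambda_k^*|^2\le9\sum_je^{-\kappa_1\operatorname{dist}(k,j)}|\lambda_j-\lambda_j^\circ|^2 .
$$

*Proof.* Put $v:=\lambda-\lambda^*$, $v^\circ:=\lambda-\lambda^\circ$ and $u:=\lambda^\circ-\lambda^*=v-v^\circ$. Let $\chi_j:=e^{-2\kappa_1\operatorname{dist}(k,j)}$, and write $\|u\|^2:=\sum_jw_j\chi_j|u_j|^2$.

The vector with blocks $\tilde\lambda_j:=\lambda_j^*+\chi_ju_j$ lies in $\Lambda$. For $\alpha=\{i,j\}$, convexity gives

$$
g_\alpha:=\lambda_\alpha^*+\min\{\chi_i,\chi_j\}\,u_\alpha\in\partial f_\alpha(x_\alpha^*),
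$$

and we have $|\tilde\lambda_j-g_j|\le C\kappa_1\chi_j|u_j|$. Apply Lemma 11 with $x=x^*$ and $q_\alpha=x^*_\alpha$. It gives $\zeta$ with $\tilde\lambda+\zeta\in\Lambda^*$ and $|\zeta_j|\le C\kappa_1(S_\mu(\chi|u|))_j$. The weight $w/\chi$ is $3\kappa_1$-slow, so (9) and the choice of $c_2$ give

$$
\sum_j\frac{w_j}{\chi_j}|\zeta_j|^2\le C\kappa_1^2\mu^{-2D}\|u\|^2\le\tfrac14\|u\|^2 .
$$

The optimality of $\lambda^*$, tested against $\tilde\lambda+\zeta$, gives $\sum_jw_jv_j^\top(\chi_ju_j+\zeta_j)\le0$. By Cauchy–Schwarz,

$$
\|v\|^2\le\|v\|\,\|v^\circ\|+\tfrac12\|v\|\,(\|v\|+\|v^\circ\|),
$$

so $\|v\|\le3\|v^\circ\|$. The claim follows from $w_k|v_k|^2\le\|v\|^2$ and $w_j\chi_j\le w_ke^{-\kappa_1\operatorname{dist}(k,j)}$. ∎

Now fix a round, and abbreviate $p=p^t$, $\lambda=\lambda^t$, $z=z^t$, $q=q^{t+1}$ and $\hat q=\hat q^{\,t+1}$. Apply Lemma 11 with $x=p$ and the subgradients $z_\alpha-\hat q_\alpha\in\partial f_\alpha(\hat q_\alpha)$. Here $b_i=2|\hat q_i-p_i\mathbf 1|\le2r_i+C\delta$. Use the resulting point as $\lambda^\circ$ in Lemma 12. By (9), the projection $\lambda^*$ in any $\kappa_1$-slow weighted norm satisfies

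$$
|\lambda_i-\lambda_i^*|^2\lesssim\delta^2+(S_{\kappa_1}r^2)_i\qquad\text{for all } i. \tag{11}
$$

### A.3 A Pointwise Error Bound for the Marginals

Given $\lambda^*\in\Lambda^*$, define

$$
\Delta_\alpha(q):=f_\alpha(q_\alpha)-f_\alpha(x_\alpha^*)-(\lambda_\alpha^*)^\top(q_\alpha-x_\alpha^*)\ge0,
$$

$$
W_i:=r_i^2+\sum_{\alpha\in\mathcal N(i)}\Delta_\alpha(q),\qquad\xi_i:=|q_i-x_i^*\mathbf 1| .
$$

**Lemma 13.** *For every $i$, we have $\gamma_i\big((p_i-x_i^*)^2+\xi_i^2\big)\lesssim\sum_{j\in B(i,K)}W_j$.*

*Proof.* Decomposing $\lambda^*$ as in (2) gives

$$
\Delta_\alpha(q)=\Gamma_\alpha(q_\alpha,\phi^*)+\sum_{j\in\alpha}\big(|\nu^*_{j\alpha}|-\nu^*_{j\alpha}q_{j\alpha}\big).
$$

Let $U:=B(i,K)$, and let $\Delta_U$ be the sum of $\Delta_\alpha$ over the factors that meet $U$.

Thresholded values are integers. By (1), the set of $\tau$ for which $[q_{j\alpha}]_\tau\ne[p_j]_\tau$ for some $j\in U$ and $\alpha\in\mathcal N(j)$ has measure at most $C\sum_{j\in U}r_j$. For every other $\tau$, the identity $\mathbf 1^\top\nu_j^*=m_j(\phi^*)$ and (4) give

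$$
\Delta_U([q]_\tau)\ge\Gamma_U([p]_\tau,\phi^*)\ge\gamma_i\big|[p_i]_\tau-x_i^*\big| .
$$

Integrating over $\tau$ and using (1) again,

$$
|p_i-x_i^*|\le\Delta_U(q)/\gamma_i+C\sum_{j\in U}r_j .
$$

If $0\le X\le2$ and $X\le a+b$ with $a,b\ge0$, then $X^2\le4a+4b^2$. This and Cauchy–Schwarz bound $(p_i-x_i^*)^2$. The bound on $\xi_i$ follows from $\xi_i\le r_i+\sqrt{d_i}\,|p_i-x_i^*|$. ∎

### A.4 The Weighted Energy

Let $\operatorname{dist}'$ be the path distance in which weak factors have length $0$ and all other factors have length $1$. Regularity gives $\operatorname{dist}'\ge\operatorname{dist}/K-1$. For a parameter $\kappa\le\kappa_1/2$ chosen below, put

$$
w_i:=e^{-\kappa\operatorname{dist}'(o,i)},\qquad E_t:=\min_{\lambda^*\in\Lambda^*}\sum_iw_i\,|z_i^t-x_i^*\mathbf 1-\lambda_i^*|^2 .
$$

The $i$th squared norm equals $d_i(p_i-x_i^*)^2+|\lambda_i-\lambda_i^*|^2$, so the minimizer $\lambda^*$ satisfies (11). Use it to define the $W_i$, and put $\mathcal W_t:=\sum_iw_iW_i$. Since $\kappa K\le1$, Lemma 13 gives

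$$
\sum_iw_i\gamma_i\big((p_i-x_i^*)^2+\xi_i^2\big)\lesssim\mathcal W_t. \tag{12}
$$

Until $\kappa$ is chosen, no implied constant depends on it.

**Decrease of the energy.** Let $g:=z-q$ and $a_{i\alpha}:=(g_{i\alpha}-\lambda^*_{i\alpha})(q_{i\alpha}-x_i^*)$. By (3),

$$
E_{t+1}\le E_t-\sum_iw_ir_i^2-2\sum_{\alpha=\{i,j\}}\Big(w_j(a_{i\alpha}+a_{j\alpha})+(w_i-w_j)a_{i\alpha}\Big). \tag{13}
$$

We claim that

$$
a_{i\alpha}+a_{j\alpha}\ge\Delta_\alpha(q)-C\delta(\xi_i^2+\xi_j^2). \tag{14}
$$

There are three cases.

- If $q_\alpha=\hat q_\alpha$, then $g_\alpha\in\partial f_\alpha(q_\alpha)$, and the subgradient inequality gives $a_{i\alpha}+a_{j\alpha}\ge\Delta_\alpha(q)$.
- If $q_\alpha=x_\alpha^*$, then $a_{i\alpha}=a_{j\alpha}=\Delta_\alpha(q)=0$.
- Otherwise $q_\alpha$ was rounded to an integer point other than $x^*_\alpha$, so $\xi_i^2+\xi_j^2\ge1$. Rounding changes both sides of the inequality in the first case by at most $C\delta$.

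By (12), the error terms of (14) contribute $\lesssim(\delta/\min_i\gamma_i)\,\mathcal W_t$ to (13).

The term $(w_i-w_j)a_{i\alpha}$ vanishes if $\alpha$ is weak or if $q_\alpha=x_\alpha^*$. In the remaining case, $\gamma_i,\gamma_j\ge1/K$, and step 2 of the algorithm ensures that $\delta^2\le\xi_i^2+\xi_j^2$. By (11),

$$
|a_{i\alpha}|\le\xi_i\big(r_i+|\lambda_i-\lambda_i^*|\big)\lesssim\gamma_i\xi_i^2+\gamma_j\xi_j^2+(S_{\kappa_1}r^2)_i .
$$

Since $|w_i-w_j|\le2\kappa w_i$, the bounds (9) and (12) show that these terms contribute $\lesssim\kappa\,\mathcal W_t$ in total.

Adjacent weights differ by a factor of at most $2$, so (13) becomes

$$
E_{t+1}\le E_t-\tfrac12\mathcal W_t+K^C\Big(\kappa+\frac{\delta}{\min_i\gamma_i}\Big)\mathcal W_t .
$$

Now fix $\kappa:=K^{-C'}$ with $C'$ a large enough constant. If the constant in Proposition 4 is also large enough, the hypothesis on $\delta$ gives

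$$
E_{t+1}\le E_t-\tfrac14\mathcal W_t. \tag{15}
$$

**Geometric decay.** We have $w_i\le2e^{-\kappa\operatorname{dist}(o,i)/K}$. Thus $\sum_iw_i\lesssim1$ and $E_0\lesssim1$. Moreover, if $\rho\ge(4K/\kappa)\log(1/\epsilon)$, the total weight outside $B(o,\rho)$ is $\lesssim\epsilon^2$.

Bound the multiplier part of $E_t$ by (11) and (9). Bound the marginal part by (12) inside $B(o,\rho)$, and by $|p_i-x_i^*|\le2$ outside it. As $\delta\le\epsilon$, we obtain

$$
E_t\le Z\big(\mathcal W_t/\bar\gamma_o+\epsilon^2\big),\qquad\text{where } 1\le Z\lesssim1 .
$$

Together with (15), this gives

$$
E_{t+1}-Z\epsilon^2\le\Big(1-\frac{\bar\gamma_o}{4Z}\Big)\big(E_t-Z\epsilon^2\big).
$$

Hence $E_t\le2Z\epsilon^2$ for all $t\ge T$, where $T\lesssim\log(1/\epsilon)/\bar\gamma_o$.

By (15), we have $\sum_{t\ge T}\mathcal W_t\le8Z\epsilon^2$. Since $w_o=1$, (12) gives $\bar\gamma_o\xi_o^2\lesssim\mathcal W_t$. The number of rounds after $T$ with $\xi_o>\epsilon$ is therefore $\lesssim1/\bar\gamma_o$. This proves the first assertion.

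For the second assertion, note that $\xi_o\le\sqrt{\mathcal W_t}+\sqrt{E_t}\le3\sqrt{E_t}$. If $\delta=0$, we may repeat the argument with $\epsilon/\sqrt{18Z}$ in place of $\epsilon$. This gives $\xi_o\le\epsilon$ for every $t\ge T$, and it only increases the constant $C$. ∎

## Appendix B. Probabilistic Estimates

### B.1 Proof of Proposition 2

**Case 1.** We use Theorem 2.1 of Ding and Xia (2021); see also Aizenman et al. (2020). It concerns the ferromagnet on $\{-n,\dots,n\}^2$ with unit couplings and i.i.d. centered Gaussian fields of any fixed positive variance. It states that the ground states $\sigma^+$ and $\sigma^-$ with plus and minus boundary conditions differ at the origin with probability at most $c^{-1}e^{-cn}$, for all $n\ge1$. Rescaling covers every $J>0$.

If $\ell\ge L$, the ball is the whole grid, and screening follows from the uniqueness of $x^*$. Otherwise, let $Q\subseteq B(i,\ell)$ be the box of radius $n=\lfloor\ell/2\rfloor-2$ around $i$. We may assume that $n\ge1$.

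Let $x$ minimize a local problem on $B(i,\ell)$. By the optimality conditions, its restriction to $Q$ minimizes the LP-MAP objective $H'$ on $Q$ in which each outgoing edge contributes some field in $[-J,J]$. Let $H^+$ be the objective in which all these fields equal $J$. Almost surely, its unique minimizer is $\sigma^+$. Submodularity of $|x_j-x_k|$ gives

$$
H^+(x\vee\sigma^+)+H'(x\wedge\sigma^+)\le H^+(\sigma^+)+H'(x).
$$

Therefore $x\le\sigma^+$ on $Q$, and similarly $x\ge\sigma^-$. So $i$ is screened whenever $\sigma_i^+=\sigma_i^-$, which proves (5).

**Case 2.** Call $j$ *free* if $|h_j|\le2D\bar J$, and let $\pi$ be the probability of this event. A variable that is not free equals $\operatorname{sign}h_j$ in every local minimizer. Counting self-avoiding paths, the probability that a path of free variables leads from $i$ to distance $\ell$ is at most $2D(2D-1)^{\ell-1}\pi^{\ell+1}$, which is exponentially small.

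Suppose that there is no such path and that $i$ is free. Its free component is then surrounded, inside $B(i,\ell)$, by variables with fixed values. On that component, every local minimizer solves the same LP, which does not involve $\phi$. There are finitely many choices of the component and its boundary values, and each gives an LP with an almost surely unique solution. Thus $i$ is screened. ∎

### B.2 Proof of Proposition 5

Take $\ell:=\lceil C_1\log n\rceil$ and $K:=C_2\ell^{D+1}$, where $C_1$ and $C_2$ are large integer constants.

Fix all potentials except $h_i$. By (1), a screened variable has a value $v\in\{-1,0,1\}$. Let $I_v$ be the set of $h_i$ for which $i$ is screened with value $v$. For each $\phi$, the $i$th coordinate of a minimizer is nondecreasing in $h_i$, so $I_v$ is an interval. If $i$ is screened and $\gamma_i<s\le1$, then $h_i$ is within $s$ of one of at most six endpoints. Hence

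$$
\mathbb P(\gamma_i<s)\le Cs+Ce^{-c\ell}.
$$

This gives (6). Letting $s\to0$ shows that all margins are positive with probability at least $1-n^{-3}$.

Call $i$ *low* if $\gamma_i<1/K$. For large $C_1$ and $C_2$, the probability $\pi$ of this event satisfies $(4\ell+9)^D\pi\le1/2$. The margin of $i$ depends only on the potentials that touch $B(i,\ell)$. Variables at pairwise distance greater than $2\ell+2$ are therefore low independently.

Suppose that a path of weak factors joins two variables at distance at least $K$. Its low variables form a sequence with steps of length at most $2$, whose ends are at distance at least $K-2$. Let $i_1$ be the first term. Given $i_k$, let $i_{k+1}$ be the term after the last one within distance $2\ell+2$ of $i_k$, and stop when there is no such term.

This produces at least $k_0:=\lceil(K-2)/(2\ell+4)\rceil$ low variables. Their pairwise distances exceed $2\ell+2$, and consecutive ones are within distance $2\ell+4$. By a union bound, the probability that such a sequence exists is at most

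$$
N\big((4\ell+9)^D\pi\big)^{k_0}\le n\,2^{-k_0}\le n^{-2}. \qquad ∎
$$
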